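# What unlinked data is worth: optimal federated learning from any number of providers with noisy identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $r$ organisations hold different features of overlapping populations, and that their records can be matched only through noisy identifiers. We determine, up to constant factors, how well one can learn from their tables. The identifiers may have any known joint law, and the features are independent of them.

For questions about a set $J$ of providers, the tables are worth $N_J$ perfectly linked examples, where $N_J$ is an explicit sum of squared match probabilities. One estimator, which never commits to a matching, estimates the mean of every bounded function with squared error $O(1/N_J)$. Matching lower bounds hold for all algorithms when each record has a constant probability of being missing. They follow from a two-sided formula for the Fisher information of unlinked tables, valid for arbitrary records.

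We obtain the minimax rates for learning a discrete distribution, for ridge logistic regression, and for its second-order Taylor approximation. The last two separate from three providers on. If about $k$ of $n$ entities share each identifier, the optimal excess risk has order $k/n$ for the Taylor loss and $\min\{1,k^{r-1}/n\}$ for the logistic loss.

## 1 Introduction

A bank, an insurer and a retailer who want a joint model must first decide which of their rows describe the same person. This step, *entity resolution*, relies on names and addresses that are misspelt, shared between people, and often blurred on purpose for privacy.

Hardy et al. (2017) built a private system for two providers, in which entity resolution is followed by minimisation of a Taylor approximation of the logistic loss. They asked which aspects of matching errors matter for learning, and how entity resolution should be designed when learning is the goal. Their analysis follows one learner. For mistakes of constant size, it is informative when $o(\sqrt n)$ of the $n$ rows are mismatched. It leaves open what is possible when most records cannot be matched, what no learner can do, and what happens with more providers.

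**Contributions** — We answer these questions in a stochastic model with an arbitrary law of identifiers.

- First, we compute the Fisher information of $r$ unlinked tables, in every direction, up to constants (Theorem 1). Although the posterior is a distribution over hypergraph matchings, the answer involves only one candidate tuple of records at a time. It shows that $N_J$ has the order of the expected number of correct links in a draw from that posterior (Corollary 2).
- Second, we compute signed weights on candidate tuples from the identifiers alone. Averages under these weights have the accuracy of averages over $N_J$ linked examples (Theorem 3), even when a vanishing fraction of the records can be matched.
- Third, we prove that this is optimal for three learning problems (Theorem 4). The lower bounds also cover algorithms that use labels and features to improve the matching.
- Fourth, we find how private the identifiers can be made (Corollary 5). A constant local privacy parameter suffices for the Taylor loss. With $r\ge3$ providers, the logistic loss needs a parameter of order $\log n$.

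Section 2 reviews earlier work. Section 3 gives the setting and Section 4 the estimator. Section 5 states the results, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related work

Nock et al. (2018) extend the perturbation analysis of Hardy et al. (2017) to other losses. Both papers allow mistakes that depend on the features, which our learning model does not. Patrini et al. (2016) avoid matching by learning from sums over groups of records. Auddy et al. (2026) give minimax rates for vertical federated regression, where the constraint is differential privacy rather than linkage.

Match probabilities go back to Fellegi and Sunter (1969), and to Sadinle and Fienberg (2013) for several files. Using them as weights in a regression is the idea of Lahiri and Larsen (2005); see also Kim and Chambers (2012) and Dasylva (2018). Johndrow et al. (2017) prove limits on the accuracy of the linkage itself.

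The closest lower bounds concern two tables, in the *broken sample problem* (DeGroot and Goel, 1980; Bai and Hsing, 2005). Jiao et al. (2025) determine when dependence can be detected, using a second moment calculation and centred quadratic statistics. Gong et al. (2026) treat hidden linear dependencies. For $r=2$, our $N_{\{1,2\}}$ is a truncated form of the $\chi^2$-information in this line of work.

Identifiers that name a group are related to learning from label proportions, where bags of size $k$ cost a factor of about $k$ (Busa-Fekete et al., 2025). They are also related to testing from marginal count tables of batches on a finite alphabet (arXiv:2612.47709), which is close to our Example 1. We know of no earlier minimax theory for arbitrary identifiers and any number of tables.

| | Tables | Linkage model | Task | Bound for all algorithms |
|---|---|---|---|---|
| Hardy et al.; Nock et al. | 2 | few mistakes | learning | no |
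| Lahiri and Larsen | 2 | known probabilities | regression | no |
| Jiao et al. | 2 | general joint law | testing | yes |
| Busa-Fekete et al. | 2 | bags | learning | yes |
| This paper | any | general joint law | learning | yes |

Our tools are classical: the calculus of Poisson processes (Last and Penrose, 2017) and non-Gaussian Wick products (Avram and Taqqu, 1987). The estimator's tolerance of plug-in errors is an instance of Neyman orthogonality.

## 3 Setting and key parameters

**Entities and tables** — There are $r\ge2$ providers. An *entity* is a pair $e=(B,z_B)$. Here $B\subseteq[r]$ is the nonempty set of providers that know it, and $z_B=(z_j)_{j\in B}$ are its records, in standard Borel spaces.

The entities form a Poisson process $\eta$ of finite intensity $\lambda$, so they are i.i.d. and their number is Poisson. We write $\lambda_B$ for the intensity of entities known to exactly $B$. Table $j$ is the multiset of records of provider $j$, written as a counting measure $A_j$. The learner sees only $A=(A_1,\dots,A_r)$, with rows in random order.

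**Match probabilities** — For nonempty $I\subseteq[r]$, an *$I$-tuple* consists of one record from each table in $I$. It is *true* if all its records come from one entity. The intensities of true $I$-tuples and of all $I$-tuples are
$$
\mu_I=\sum_{B\supseteq I}\mathrm{proj}_I\lambda_B,\qquad M_I=\sum_{\sigma\vdash I}\mu_\sigma,\quad\text{where }\mu_\sigma=\bigotimes_{B\in\sigma}\mu_B .
$$
Here $\sigma\vdash I$ ranges over the partitions of $I$, and indicates which records share an entity. The *match probability* is $w_I=d\mu_I/dM_I\in[0,1]$.

**Definition 1.** The *effective sample size* of a nonempty set $J$ of providers is
$$
N_J=\max_{I\supseteq J}n_I,\qquad n_I=\int w_I\,d\mu_I=\int w_I^2\,dM_I=\mathbb E\sum_{I\text{-tuples }a}w_I(a)^2 .
$$

**Features** — In the *learning model*, the records above are identifiers $s_j$. Each entity also draws features $(x_1,\dots,x_r)\sim P$, independently of everything else, and table $j$ stores $(s_j,x_j)$. The enriched tables follow the general model with intensity $\lambda^P_B=\lambda_B\otimes P_B$, where $P_B$ is the marginal of $P$ on $B$.

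The learner knows $\lambda$ but not $P$. In this model, $\mu_I,M_I,w_I,n_I$ and $N_J$ refer to the identifiers alone, and a superscript $P$ indicates the enriched version.

**Missing records** — The lower bounds on learning use one assumption.

**Definition 2.** The model has *$\kappa$-dropout*, for $\kappa>0$, if $\lambda_B\ge\kappa\mu_B$ for every nonempty $B$.

In the *standard model* there are $n$ entities on average, with identifiers of any joint law $R$, and each record is kept independently with probability $\omega\in(0,1)$. Then $\mu_I=n\omega^{|I|}R_I$, and $\kappa=(1-\omega)^{r-1}$ works.

Throughout, $c,C>0$ and the constants in $\asymp$ depend only on $r$ and $\kappa$, or on $r$ and $\omega$ in the standard model. They never depend on table sizes, dimensions or the law of the identifiers. Both examples below use the standard model.

**Example 1 (coarse identifiers).** All providers see the same identifier, uniform on $n/k$ values, with $k\ge1$. Each diagonal cell has $\mu_I\asymp k$ and $M_I\asymp k^{|I|}$. Hence $N_J\asymp n/k^{|J|-1}$.

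**Example 2 (a bridging table).** Let $s_1=u$, $s_2=(u,v)$ and $s_3=v$, with $u,v$ independent and uniform on $[0,1]$. Then $n_{\{1,3\}}\le1$ but $n_{\{1,2,3\}}=\omega^3n$. This is why Definition 1 takes a maximum.

## 4 Learning without resolving entities

Weighting tuples by $w_I$ is not enough, since false tuples may carry almost all the weight. Moreover, a false tuple may be partly true, so its contribution depends on unknown joint laws of fewer providers. We estimate those laws first and remove their contributions by inclusion–exclusion.

A *family* in $I$ is a possibly empty collection $\mathcal F$ of disjoint nonempty subsets of $I$. Let $K(\mathcal F)=I\setminus\bigcup\mathcal F$. Given signed measures $\hat P_B$, put
$$
\hat\Omega_I=\sum_{\mathcal F}(-1)^{|\mathcal F|}\bigotimes_{B\in\mathcal F}(\mu_B\otimes\hat P_B)\otimes\bigotimes_{j\in K(\mathcal F)}A_j. \tag{1}
$$

**Algorithm 1.** Process the nonempty sets $I$ in order of increasing size.

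1. If $n_I<1$, set $\hat P_I=0$.
2. Otherwise, define $\hat P_I$ by requiring, for all bounded $f$,
$$
\int w_I(s)f(x)\,d\hat\Omega_I(s,x)=0. \tag{2}
$$

For a set $J$, choose $I\supseteq J$ with $n_I=N_J$, and output the marginal $\tilde P_J$ of $\hat P_I$ on $J$.

The unknown enters (2) only through $\mathcal F=\{I\}$, as $-n_I\hat P_I(f)$, so step 2 is an explicit formula. By induction, $\hat P_I$ is a signed combination of the feature vectors of the observed $I$-tuples. Its weights depend only on identifiers, so a coordinator who never sees a feature can compute them.

## 5 Theoretical assessment

### 5.1 The information in unlinked tables

The first result concerns arbitrary records, with no independence between identifiers and features. Let $h$ be a bounded function of an entity. The Fisher information of the tables along the path $(1+uh)\lambda$, at $u=0$, is
$$
\mathcal I(h)=\mathrm{Var}\,\mathbb E[\eta(h)\mid A],\qquad\text{where }\eta(h)=\sum_{e\in\eta}h(e).
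$$
Along this path, $\mu_I$ has derivative $\Delta_I=\sum_{B\supseteq I}\mathrm{proj}_I(h\lambda_B)$.

**Theorem 1.** *Under $\kappa$-dropout, for every bounded $h$,*
$$
\mathcal I(h)\asymp\sum_{\emptyset\ne I\subseteq[r]}\int\Big(\frac{d\Delta_I}{dM_I}\Big)^2dM_I .
$$
*The lower bound on $\mathcal I(h)$ does not need dropout.*

(Proof in Appendix III.) The term for $I$ is the information in a Poisson process of intensity $M_I$ perturbed by $\Delta_I$. So, up to constants, the candidate tuples can be treated as independent observations, although they share records.

**Corollary 2.** *Let $p_a$ be the probability that the $J$-tuple $a$ is true, given all identifiers in all $r$ tables. Under $\kappa$-dropout, $\mathbb E\sum_ap_a^2\asymp N_J$.*

(Proof in Appendix III.) The left side is the expected number of $J$-tuples linked correctly by a draw from the posterior.

### 5.2 Accuracy of the estimator

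**Theorem 3.** *In the learning model, let $f$ be a function of $x_J$ with values in the unit ball of a separable Hilbert space. For every $\lambda$, every $P$ and every integer $p\ge1$,*
$$
\mathbb E\,\|\tilde P_J(f)-P_J(f)\|^{2p}\le\frac{C_{r,p}}{\max\{1,N_J\}^{p}} .
$$

(Proof in Appendix IV.) No dropout is needed, and $\tilde P_J$ does not depend on $f$.

### 5.3 Minimax rates

For linear classification, provider $j$ holds a vector $x_j$ of any dimension at least two, with $\|x_j\|^2\le1/r$. Provider 1 also holds a label $y\in\{-1,1\}$. With $x=(x_1,\dots,x_r)$, the ridge-regularised risk is
$$
L(\theta)=\mathbb E_P\,\ell(y\,\theta^\top x)+\|\theta\|^2 .
$$
The *logistic loss* is $\ell(t)=\log(1+e^{-t})$, and the *Taylor loss* is $\ell(t)=\log2-t/2+t^2/8$. The excess risk of $\hat\theta$ is $L(\hat\theta)-\min L$. A minimax risk is the infimum over all learners of the supremum over $P$ of the expected error.

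**Theorem 4.** *In the learning model with $\kappa$-dropout:*

*(a) If $x_j$ takes $d_j\ge2$ values for $j\in J$, and $d=\prod_{j\in J}d_j$, then the minimax risk of learning $P_J$ in total variation is*
$$\asymp\min\{1,\sqrt{d/N_J}\}.$$

*(b) The minimax excess risk for the Taylor loss is*
$$\asymp\min\Big\{1,\max_{|J|=2}1/N_J\Big\}.$$

*(c) The minimax excess risk for the logistic loss is*
$$\asymp\min\{1,1/N_{[r]}\}.$$

*The upper bounds do not need dropout.*

(Proof in Appendix V.) These are the rates for linked data, with the effective sample size in place of $n$.

Hardy et al. chose the Taylor loss because it suits additively homomorphic encryption. Theorem 4 gives a statistical reason as well: that loss needs only pairs of providers to be linked. Take Example 1 with three providers and $k=\sqrt n$. Only a fraction of order $n^{-1/2}$ of the true pairs can be identified, yet the Taylor risk can be minimised to within $O(n^{-1/2})$. Every learner has worst-case logistic excess risk at least $c$.

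### 5.4 Private identifiers

A mechanism $Q$ is *$\varepsilon$-locally private* if $Q(\cdot\mid s)\le e^\varepsilon Q(\cdot\mid s')$ for all $s,s'$.

**Corollary 5.** *In the standard model, suppose that each identifier is independently replaced by the output of its provider's $\varepsilon$-locally private mechanism, with $e^\varepsilon\le n$. Then*
$$N_J\le n\,(e^\varepsilon/n)^{|J|-1}.$$
*If the providers start from a common identifier uniform on $[0,1]$, one mechanism attains this order for all $J$.*

(Proof in Appendix VI.) In the latter case, let $C/n\le\alpha\le c$. By Theorem 4, the smallest $\varepsilon$ that permits excess risk $\alpha$ is, up to an additive constant,
$$
\log\frac1\alpha\quad\text{(Taylor loss)},\qquad\frac{\log(1/\alpha)+(r-2)\log n}{r-1}\quad\text{(logistic loss)}.
$$

### 5.5 The dropout assumption cannot be removed

In complete tables, the *absence* of a record can be decisive evidence. Match probabilities do not capture it.

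**Proposition 6.** *For every integer $n\ge2$, there is a model with $n$ expected entities, all present in each of four tables, such that $N_{\{1,2\}}\le2$ and yet at least $c\sqrt n$ pairs from tables 1 and 2 can, in expectation, be linked with certainty.*

(Proof in Appendix VI.) Thus Corollary 2, and with it the upper bound in Theorem 1, fails without dropout.

## 6 Conclusion

The quantity that governs learning from unlinked tables is the sum of squared match probabilities. When learning is the goal, it suffices for entity resolution to deliver weights on candidate tuples. The loss determines which tuples matter: pairs for the Taylor loss, and tuples across all providers for the logistic loss.

The results have limits. The estimator needs the law of the identifiers, its guarantee assumes that features are independent of them, and it may put weight on order $n^r$ tuples. Table sizes are Poisson, and our constants grow quickly with $r$. We prove no lower bound for complete tables and give no encrypted implementation.

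# Appendix

Lemmas are labelled with letters. All functions are measurable.

## I Notations and tools

Let $k$ be a function of an $I$-tuple.

- $\|k\|_I$ is its norm in $L^2(M_I)$. For $I=\emptyset$, it is the absolute value.
- For a family $\mathcal F$ in $I$, $k_{\mathcal F}$ is the integral of $k$ against $\bigotimes_{B\in\mathcal F}\mu_B$. It is a function of the coordinates in $K(\mathcal F)$.
- For a partition $\sigma=\{B_1,\dots,B_t\}$ of $I$, $k^\sigma(e_1,\dots,e_t)$ is the value of $k$ on the tuple that takes its $B_l$-records from $e_l$. It is zero if one of these records is missing. Thus $\int k^\sigma d\lambda^t=\int k\,d\mu_\sigma$.

Let $\eta^{(t)}$ be the counting measure of ordered $t$-tuples of distinct entities. Its compensated version is
$$
\bar\eta_t(de_1,\dots,de_t)=\sum_{S\subseteq[t]}(-1)^{t-|S|}\,\eta^{(|S|)}(de_S)\,\lambda^{t-|S|}(de_{[t]\setminus S}).
$$
Write $D_eF=F(\eta+\delta_e)-F(\eta)$. We use three facts from Last and Penrose (2017, Chapters 4, 12 and 18), for bounded $F,g,h$.

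**(P1) Mecke formula.** We have $\mathbb E\,\eta^{(t)}=\lambda^t$ and $\mathrm{Cov}(F,\eta(h))=\int\mathbb E[D_eF]\,h(e)\,\lambda(de)$.

**(P2) Moment formula.**
$$\mathbb E\,(\bar\eta_{t_1}\otimes\dots\otimes\bar\eta_{t_m})(g)=\sum_\pi\int g_\pi\,d\lambda^{|\pi|}.$$
The sum is over partitions $\pi$ of the $t_1+\dots+t_m$ arguments into classes of size at least two, with no class containing two arguments of the same factor. The function $g_\pi$ identifies the arguments within each class. The formula is usually stated for product functions $g$. It extends to bounded $g$ because both sides are finite signed measures.

**(P3) Fock space identity.**
$$\mathrm{Var}\,F=\sum_{t\ge1}\frac1{t!}\int(\mathbb E\,D_{e_1}\cdots D_{e_t}F)^2\,d\lambda^t .$$

## II Helper lemmas

In the general model, define the Wick product of the tables by
$$
\Omega_I=\sum_{\mathcal F}(-1)^{|\mathcal F|}\bigotimes_{B\in\mathcal F}\mu_B\otimes\bigotimes_{j\in K(\mathcal F)}A_j,\qquad\Omega_\emptyset=1 .
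$$
It is a function of $A$, and has a simple expression in terms of the hidden entities.

**Lemma A.** *For nonempty $I$ and bounded $k$, we have $\Omega_I(k)=\sum_{\sigma\vdash I}\bar\eta_{|\sigma|}(k^\sigma)$. Consequently,*
$$
\mathbb E\,\Omega_I(k)=0,\qquad\mathbb E\,\Omega_I(k)^2\le C\|k\|_I^2,\qquad\mathrm{Cov}(\Omega_I(k),\eta(h))=\int k\,d\Delta_I .
$$

*Proof.* Group the $K$-tuples according to which records share an entity. This gives $(\bigotimes_{j\in K}A_j)(g)=\sum_{\tau\vdash K}\eta^{(|\tau|)}(g^\tau)$. Substitute this in $\Omega_I(k)$. A pair $(\mathcal F,\tau)$ amounts to a partition $\sigma=\mathcal F\cup\tau$ of $I$ with a chosen subset $\tau$ of its blocks. Summing over that subset gives $\bar\eta_{|\sigma|}(k^\sigma)$.

By (P2) and Cauchy–Schwarz, $\bar\eta_t(k^\sigma)$ has mean zero and second moment at most $t!\int k^2d\mu_\sigma$. Also by (P2), it is uncorrelated with $\eta(h)$ unless $t=1$. For $\sigma=\{I\}$, the covariance is $\int k^\sigma h\,d\lambda=\int k\,d\Delta_I$. ∎

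Given records $z_j$, let $T_j$ act on functions of the tables by inserting $z_j$ in table $j$. These operators commute. Put $T_B=\prod_{j\in B}T_j$ and $\nabla_B=\prod_{j\in B}(T_j-1)$. Expanding the products gives, for nonempty $B$,
$$
T_B-1=\sum_{\emptyset\ne I\subseteq B}\nabla_I,\qquad\nabla_B=\sum_{\emptyset\ne S\subseteq B}(-1)^{|B\setminus S|}(T_S-1). \tag{3}
$$
On functions of the tables, $T_B-1$ equals $D_e$ for $e=(B,z_B)$.

**Lemma B.** *Assume $\kappa$-dropout. For a bounded function $F$ of the tables and nonempty $I$, let $F_I(z_I)=\mathbb E\,\nabla_IF$. Then $\|F_I\|_I^2\le C\,\mathrm{Var}\,F$.*

*Proof.* Fix a partition $\sigma=\{B_1,\dots,B_t\}$ of $I$, and apply (3) to each factor of $\nabla_I=\prod_l\nabla_{B_l}$. This writes $F_I$ as a signed sum of at most $2^r$ terms
$$
\mathbb E\,D_{e_1}\cdots D_{e_t}F,\qquad e_l=(S_l,z_{S_l}),\quad\emptyset\ne S_l\subseteq B_l .
$$
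Such a term depends only on the coordinates in $\bigcup_lS_l$. Moreover,
$$\mathrm{proj}_{S_l}\mu_{B_l}\le\mu_{S_l}\le\lambda_{S_l}/\kappa.$$
By (P3), its squared norm in $L^2(\mu_\sigma)$ is therefore at most $\kappa^{-t}t!\,\mathrm{Var}\,F$. Use the triangle inequality over the terms, then sum over $\sigma$. ∎

**Lemma C.** *Let $\mathcal F$ be a family in $I$, and let $K=K(\mathcal F)$.*

*(i) If $K\ne\emptyset$, then $0\le(w_I)_{\mathcal F}\le w_K\le1$ holds $M_K$-almost everywhere.*

*(ii) We have $\|(w_I)_{\mathcal F}\|_K^2\le n_I\prod_{B\in\mathcal F}n_B$.*

*Proof.* Partitions of $K$ and of the sets $B\in\mathcal F$ combine into distinct partitions of $I$. Hence
$$
\bigotimes_{B\in\mathcal F}\mu_B\otimes M_K\le\bigotimes_{B\in\mathcal F}M_B\otimes M_K\le M_I. \tag{4}
$$
For (i), multiply (4) by $w_I$ and project on $K$. This gives $(w_I)_{\mathcal F}M_K\le\mathrm{proj}_K\mu_I\le\mu_K=w_KM_K$.

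For (ii), write $\mu_B=w_BM_B$ and apply Cauchy–Schwarz:
$$
(w_I)_{\mathcal F}^2\le\prod_{B\in\mathcal F}n_B\cdot\int w_I^2\,d\bigotimes_{B\in\mathcal F}M_B .
$$
Integrate against $M_K$ and use (4). ∎

In the learning model, a bounded function $k$ of the identifiers in $K$ defines a random signed measure on features:
$$
\Xi_K[k](f)=\int k(s)f(x)\,d\Omega^P_K(s,x).
$$
Such measures are dependent even for disjoint sets $K$, because different tables share entities. The next lemma controls their products.

**Lemma D.** *Let $K_1,\dots,K_m$ be disjoint and nonempty. Let each $k_l$ be bounded, with $0\le k_l\le w_{K_l}$ almost everywhere. For every Hilbert-valued $f$ with $\|f\|\le1$,*
$$
\mathbb E\,\Big\|\Big(\bigotimes_l\Xi_{K_l}[k_l]\Big)(f)\Big\|^{2p}\le C_{r,p}\prod_l\max\{1,\|k_l\|_{K_l}\}^{2p}.
$$

*Proof.* Expand each factor by Lemma A. By the triangle inequality in $L^{2p}$, it suffices to treat one partition $\sigma_l$ of each $K_l$.

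Write the $2p$-th power of the norm as a product of $p$ inner products. It is then a tensor product of $2pm$ compensated measures, applied to a function of modulus at most $\prod_ig_i$. The factors $g_i$ consist of $2p$ copies of each $k_l^{\sigma_l}$. They depend only on identifiers and have two properties:

1. Almost everywhere, the integral of $g_i\ge0$ over any proper subset of its variables is at most 1. This includes the empty subset, and follows from Lemma C(i) applied to $w_{K_l}$.
2. A copy of $k_l^{\sigma_l}$ has $\|g_i\|_2\le\|k_l\|_{K_l}$.

By (P2), the expectation is at most a sum of $C_{r,p}$ integrals $\int\prod_ig_i$. In each, every variable occurs in at least two factors, and the variables within one factor are distinct.

Join two factors when they share a variable. The integral splits over connected components, each with at least two factors. In one component, choose two leaves $a,b$ of a spanning tree, and let $G$ be the product of the other factors. Then
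$$
\int g_ag_bG\le\Big(\int g_a^2G\Big)^{1/2}\Big(\int g_b^2G\Big)^{1/2}.
$$

Every variable of the component still occurs in $g_a^2G$, and the factors other than $b$ remain connected. Order them, starting from $a$, so that each shares a variable with an earlier one. In reverse order, integrate each factor other than $a$ over those of its variables that occur in no earlier factor. By property 1, each step contributes at most 1. Thus $\int g_a^2G\le\|g_a\|_2^2$, and likewise for $b$.

The component contributes at most $\|g_a\|_2\|g_b\|_2$, which is at most the product of $\max\{1,\|g_i\|_2\}$ over its factors. Multiply over components and use property 2. ∎

## III Proofs of Theorem 1 and Corollary 2

**Theorem 1.** Put $v_I=d\Delta_I/dM_I$, which is bounded by $\|h\|_\infty$. We have
$$
\mathcal I(h)=\sup_F\frac{\mathrm{Cov}(F,\eta(h))^2}{\mathrm{Var}\,F},
$$
where $F$ ranges over nonconstant square-integrable functions of the tables. By density, bounded $F$ give the same supremum.

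For the lower bound, take $F=\Omega_I(v_I)$. Lemma A gives $\mathcal I(h)\ge c\|v_I\|_I^2$ for each $I$. Average over $I$.

For the upper bound, let $F$ be bounded. By (P1) and the first identity in (3),
$$
\mathrm{Cov}(F,\eta(h))=\sum_B\int\sum_{\emptyset\ne I\subseteq B}F_I\,h\,d\lambda_B=\sum_I\int F_I\,v_I\,dM_I .
$$
By Cauchy–Schwarz and Lemma B, its square is at most $C\,\mathrm{Var}\,F\sum_I\|v_I\|_I^2$. ∎

**Corollary 2.** Give every record an independent uniform sign $\xi$ as its feature. Let $h=\prod_{j\in J}\xi_j$ on entities known to all of $J$, and $h=0$ on the others.

The signs are independent of the true linkage. So $\mathbb E[\eta(h)\mid A]=\sum_ap_a\xi_a$, where $\xi_a$ is the product of the signs in the $J$-tuple $a$. Given the identifiers, these products are centred and orthonormal. Hence $\mathcal I(h)=\mathbb E\sum_ap_a^2$.

In the enriched model, $v_I=w_I\prod_{j\in J}\xi_j$ if $I\supseteq J$, and $v_I=0$ otherwise. Theorem 1 gives $\mathcal I(h)\asymp\sum_{I\supseteq J}n_I\asymp N_J$. ∎

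## IV Proof of Theorem 3

Let $E_I=\hat P_I-P_I$ and $\bar n_I=\max\{1,n_I\}$. Call a measure on the features in $K$ *elementary* if it equals $P_K$, or if it has the form $\Xi_K[k]/b$ with $k$ bounded, $0\le k\le w_K$ almost everywhere, and $b\ge\max\{1,\|k\|_K\}$.

**Claim.** *The measure $\sqrt{\bar n_I}\,E_I$ is a sum of at most $C_r$ terms. Each is a constant of modulus at most 1 times a tensor product of elementary measures over a partition of $I$.*

We use induction on $|I|$. If $n_I<1$, then $\sqrt{\bar n_I}\,E_I=-P_I$.

Otherwise, substitute $\hat P_B=P_B+E_B$ in (1). Group the terms by the family of blocks on which $E_B$ is chosen:
$$
\hat\Omega_I=\sum_{\mathcal F}(-1)^{|\mathcal F|}\bigotimes_{B\in\mathcal F}(\mu_B\otimes E_B)\otimes\Omega^P_{K(\mathcal F)} .
$$
Insert this in (2). The family $\{I\}$ contributes $-n_IE_I$. Therefore
$$
\sqrt{n_I}\,E_I=\sum_{\mathcal F\ne\{I\}}(-1)^{|\mathcal F|}\bigotimes_{B\in\mathcal F}\big(\sqrt{\bar n_B}\,E_B\big)\otimes\frac{\Xi_{K(\mathcal F)}[(w_I)_{\mathcal F}]}{\sqrt{n_I\prod_{B\in\mathcal F}\bar n_B}} .
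$$
By Lemma C, the last factor is elementary if $K(\mathcal F)\ne\emptyset$, and is a constant in $[0,1]$ otherwise. Every $B$ here is a proper subset of $I$, so the induction hypothesis proves the claim.

Now apply one term of the claim to $f$. Integrating out its factors $P_K$ leaves a function of norm at most 1. Lemma D then bounds the $2p$-th moment by $C_{r,p}$. By the triangle inequality,
$$\mathbb E\|E_I(f)\|^{2p}\le C_{r,p}\,\bar n_I^{-p}.$$
Take $I\supseteq J$ with $n_I=N_J$. ∎

## V Proof of Theorem 4

### V.1 Upper bounds

For (a), apply Theorem 3 to the one-hot encoding of $x_J$. The expected squared Euclidean error is at most $C/N_J$, and projection on the simplex does not increase it. Cauchy–Schwarz bounds the expected total variation error by $C\sqrt{d/N_J}$. That error is also at most 1.

For (b) and (c), $L$ is 2-strongly convex and $\|\nabla L(0)\|\le1/2$, so its minimiser lies in the unit ball. Suppose $\hat G$ estimates $\nabla L$ on this ball with uniform error $Z$, and let $\hat\theta$ minimise $\|\hat G\|$ there. Then $\|\nabla L(\hat\theta)\|\le2Z$, and hence
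$$
L(\hat\theta)-\min L\le\tfrac14\|\nabla L(\hat\theta)\|^2\le Z^2 .
$$

For the Taylor loss,
$$\nabla L(\theta)=-\tfrac12\mathbb E[yx]+\tfrac14\mathbb E[xx^\top]\theta+2\theta.$$
Each block of the two moments involves at most two providers. Estimating each block by Theorem 3 gives $\mathbb EZ^2\le C\max_{|J|=2}1/\max\{1,N_J\}$.

For the logistic loss, $\ell'(t)=\sum_{m\ge0}c_mt^m$ has radius of convergence $\pi$, so $\sum_m|c_m|<\infty$. With $z=yx$,
$$
\nabla L(\theta)=2\theta+\sum_mc_m\,\mathbb E[z(\theta^\top z)^m].
$$
Replace $P$ by $\tilde P_{[r]}$ in this expression. Then
$$Z\le\sum_m|c_m|\,\big\|(\tilde P_{[r]}-P)(z^{\otimes(m+1)})\big\|.$$
We have $\|z\|\le1$ on every tuple, true or false. Theorem 3 and Minkowski's inequality give $\mathbb EZ^2\le C/\max\{1,N_{[r]}\}$.

### V.2 A two-point bound

**Lemma E.** *Let $Q=\bigotimes_jQ_j$ be a product law of features. Let $g(x_J)$ be bounded, with mean zero in each coordinate $j\in J$ separately. Suppose that the laws $P$ and $P'=P+gQ$ are both at least $Q/2$. Under $\kappa$-dropout, the laws of the tables under $P$ and $P'$ are at total variation distance at most $C\sqrt{N_J}\,\|g\|_{L^2(Q)}$.*

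*Proof.* Let $P_u=P+ugQ$ for $u\in[0,1]$. The enriched intensity $\lambda^{P_u}$ has $\kappa$-dropout. It satisfies $\lambda^{P_{u+t}}=(1+th)\lambda^{P_u}$ for a function $h$ with $|h|\le2\|g\|_\infty$.

For this direction, $\Delta_I=\mu_I\otimes gQ_I$ if $I\supseteq J$, and $\Delta_I=0$ otherwise. Also $M_I^{P_u}\ge2^{-r}M_I\otimes Q_I$. Theorem 1 gives
$$
\mathcal I(h)\le C\sum_{I\supseteq J}n_I\|g\|^2_{L^2(Q)}\le CN_J\|g\|^2_{L^2(Q)} .
$$

The likelihood ratio of the entity processes at $u+t$ and $u$ is $e^{-t\int h\,d\lambda^{P_u}}\prod_{e\in\eta}(1+th(e))$. So, for the indicator $F$ of any event about the tables,
$$
\Big|\frac d{du}\mathbb E_uF\Big|=|\mathrm{Cov}_u(F,\eta(h))|\le\sqrt{\mathcal I(h)} .
$$
Integrate over $u\in[0,1]$. ∎

### V.3 Lower bounds

**Part (a).** Use $2\lfloor d_j/2\rfloor$ values of $x_j$, written as $(u_j,\xi_j)$ with $\xi_j\in\{-1,1\}$. Let $Q$ be uniform on these values, with constant features outside $J$. There are $m\ge3^{-r}d$ cells $u=(u_j)_{j\in J}$. For $\beta\in\{-1,1\}^m$ and $0<\rho\le1/2$, put
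$$
P^\beta=\Big(1+\rho\,\beta_u\prod_{j\in J}\xi_j\Big)Q .
$$
Two such laws are at total variation distance $\rho/m$ times the Hamming distance between their indices.

Changing one $\beta_u$ is a perturbation as in Lemma E, with $\|g\|^2=4\rho^2/m$. Take $\rho=\min\{1/2,c\sqrt{m/N_J}\}$. Then neighbouring indices give laws of the tables at distance at most $1/2$.

Now use Assouad's argument. For uniform $\beta$, every guess of a given $\beta_u$ errs with probability at least $1/4$. Rounding an estimate to the nearest $P^\beta$ at most doubles its error. So the expected error is at least $\rho/8$.

**Parts (b) and (c).** Let $J$ be any pair for the Taylor loss, and let $J=[r]$ for the logistic loss. Under $Q$, let $y,\xi_0,\dots,\xi_r$ be independent uniform signs. With $a=(2r)^{-1/2}$, set $x_1=a(\xi_0,\xi_1)$ and $x_j=a\xi_j$ for $j\ge2$. Unused coordinates are zero.

Let $J'=J$ if $|J|$ is even, and $J'=J\cup\{0\}$ otherwise. Then $m=|J'|$ is even. Write $\xi_{J'}=\prod_{j\in J'}\xi_j$. For $0<b\le1/(4r+4)$ and $0\le\rho\le1/4$, put
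$$
P_\rho=\Big(1+b\,y\sum_{j=0}^r\xi_j+\rho\,\xi_{J'}\Big)Q\ \ge\ Q/2 .
$$

Both losses have the form $\ell(t)=-t/2+\psi(t)$, with $\psi$ even and convex. The risk under $P_\rho$ is
$$
L_\rho(\theta)=-\frac{ab}2\sum_{j=0}^r\theta_j+\mathbb E_Q\psi(\theta^\top x)+\|\theta\|^2+\rho H(\theta),
$$
where $H(\theta)=\mathbb E_Q[\xi_{J'}\psi(\theta^\top x)]$. Let $\theta^{(\rho)}$ be its minimiser. By symmetry, $\theta^{(0)}=\tau\mathbf 1$. Since $t\psi'(t)\ge0$, the first-order condition gives $0<\tau\le ab/4$.

Let $\psi_m$ be the coefficient of $t^m$ in $\psi$. For the Taylor loss, $m=2$ and $\psi_2=1/8$. For the logistic loss, $\psi'(t)=\frac12\tanh(t/2)$, all of whose odd coefficients are nonzero. So $\psi_m\ne0$ in both cases. Near zero, $H(t\mathbf 1)$ is analytic and
$$
H(t\mathbf 1)=m!\,\psi_m(at)^m+O(t^{m+2}).
$$
We can therefore fix $b$, depending only on $r$, so that $\|\nabla H(\theta^{(0)})\|\ge c$.

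The gradient of $L_\rho$ is 3-Lipschitz and equals $\rho\nabla H(\theta^{(0)})$ at $\theta^{(0)}$. Hence $\|\theta^{(\rho)}-\theta^{(0)}\|\ge c\rho$.

Take $\rho=\min\{1/4,c/\sqrt{N_J}\}$. By Lemma E, the laws of the tables under $P_0$ and $P_\rho$ are at distance at most $1/2$. Under one of them, any learner is at distance at least $\|\theta^{(\rho)}-\theta^{(0)}\|/2$ from the minimiser with probability at least $1/4$. By strong convexity, its expected excess risk is at least $c\rho^2\asymp\min\{1,1/N_J\}$. ∎

## VI Proofs of Corollary 5 and Proposition 6

**Corollary 5.** Let $R$ now denote the joint law of the released codes, and let $Q_j$ be the mechanism of provider $j$. Averaging the privacy inequality over $s'$ gives $Q_j(\cdot\mid s)\le e^\varepsilon R_j$. Apply this to all but one coordinate of $I$ to get
$$R_I\le e^{(|I|-1)\varepsilon}\bigotimes_{j\in I}R_j.$$
Since $M_I\ge\bigotimes_{j\in I}\mu_{\{j\}}$, we obtain $w_I\le(e^\varepsilon/n)^{|I|-1}$. Hence $n_I\le n(e^\varepsilon/n)^{|I|-1}$. Among $I\supseteq J$, this bound is largest at $I=J$.

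For the converse, cut $[0,1]$ into $q=\lfloor e^\varepsilon\rfloor$ equal cells and use $q$-ary randomised response. It reports the true cell with probability $e^\varepsilon/(e^\varepsilon+q-1)\ge1/2$, and a uniformly chosen other cell otherwise. Each of the $q$ diagonal cells has $\mu_I\ge cn/q$ and $M_I\le C(n/q)^{|I|}$. Thus $n_I\ge cn(q/n)^{|I|-1}$, and $q\ge e^\varepsilon/2$. ∎

**Proposition 6.** Let $s_1,s_2$ be independent and uniform on $[n]$. There are two kinds of entity.

- With probability $\delta=n^{-1/2}$, an entity is *special*. Then $s_3=(s_1,s_2)$, and $s_4$ is an independent uniform point of $[n]^2$.
- Otherwise it is *ordinary*. Then $s_3=s_4$ is uniform on $[n]^2$ and independent of $(s_1,s_2)$.

We bound $n_I$ for each $I\supseteq\{1,2\}$.

- The identifiers $s_1,s_2,s_4$ are independent, so $n_{\{1,2\}}\le1$ and $n_{\{1,2,4\}}\le1/n$.
- Relative to the product of its marginals, $(s_1,s_2,s_3)$ has density $1-\delta+\delta n^2\mathbf 1\{s_3=(s_1,s_2)\}$. Its second moment is at most $1+n$. So $n_{\{1,2,3\}}\le(1+n)/n\le2$.
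- The ordinary part of $\mu_{[4]}$ is at most $n^{-2}\mu_{\{1\}}\otimes\mu_{\{2\}}\otimes\mu_{\{3,4\}}$. The special part is at most $(\delta/n)\bigotimes_j\mu_{\{j\}}$. So $w_{[4]}\le2/n$ and $n_{[4]}\le2$.

Hence $N_{\{1,2\}}\le2$.

A value $(u,v)$ that occurs in table 3 but not in table 4 must come from a special entity. If also $u$ occurs once in table 1 and $v$ occurs once in table 2, those two records certainly match. By (P1), the other entities can be treated as an independent copy of $\eta$, so a special entity passes these tests with probability at least $(1-n^{-2})e^{-2-1/n}\ge c$. There are $\sqrt n$ special entities on average, which gives at least $c\sqrt n$ certain links in expectation. ∎
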